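# Generic linear convergence of a proximal gradient descent method for row sufficient semialgebraic extended second-order cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient descent method of Pan and Chen for the extended second-order cone linear complementarity problem. Its linear convergence was established under two hypotheses: a condition that makes the level sets bounded, and a local Lipschitzian error bound whose verification was left open. We remove both for almost every right-hand side by using the bilinear merit function and reducing its weight according to a simple test. Suppose that the matrices satisfy a weak form of row sufficiency and that the constraint cone is semialgebraic. Then, for every feasible right-hand side outside a closed set of lower dimension, the method converges linearly to a solution from every starting point in the cones. For an arbitrary closed convex constraint cone, the same conclusion holds under row sufficiency and an upper Lipschitz condition on the solution set, again without boundedness. Examples show that the exceptional set cannot be omitted, and that the original error bound can fail for every right-hand side and a whole class of merit functions.

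*Keywords:* Extended second-order cone linear complementarity problems; Proximal gradient method; Row sufficiency; Error bound; Linear convergence rate

## 1. Introduction

The extended second-order cone linear complementarity problem (SOCLCP) asks for $x,y\in\mathbb R^n$ and $z\in\mathbb R^p$ with

$$
E(Mx-Ny+Pz)-r\in\mathcal E,\qquad x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0. \tag{1}
$$

Here $M,N\in\mathbb R^{m\times n}$, $P\in\mathbb R^{m\times p}$, $E\in\mathbb R^{l\times m}$, $r\in\mathbb R^l$, and $\mathcal E\subseteq\mathbb R^l$ is a closed convex cone. The cone $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_q}$ is a product of second-order cones (SOCs)
$$\mathcal K^{n_i}=\{(a_1,a_2)\in\mathbb R\times\mathbb R^{n_i-1}\mid a_1\ge\|a_2\|\}.$$
We always assume that $r$ is *feasible*, meaning that (1) without its last condition has a solution.

Problem (1) was introduced by Pan and Chen [15] as the conic counterpart of the extended linear complementarity problem [1,8,14,19]. It contains the generalized, horizontal, vertical and mixed SOCLCPs. For a merit function $\psi$ and a weight $\gamma>0$, they considered

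$$
\min\ f(w):=\tfrac12\operatorname{dist}^2\big(E(Mx-Ny+Pz)-r,\ \mathcal E\big)+\gamma\psi(x,y)\quad\text{s.t.}\quad w=(x,y,z)\in S, \tag{2}
$$

where $S:=\mathcal K\times\mathcal K\times\mathbb R^p$. Their proximal gradient descent (PGD) method performs an Armijo search along the projected gradient direction $d$. They proved linear convergence to a stationary point [15, Theorem 4.2] under two hypotheses.

- **(H1)** No nonzero $w\in S$ with $\langle x,y\rangle=0$ satisfies $E(Mx-Ny+Pz)\in\mathcal E$. This makes the level sets of $f$ bounded.
- **(H2)** The set $\widehat S$ of stationary points is nonempty, and there are $\tau,\epsilon>0$ such that $\operatorname{dist}(w,\widehat S)\le\tau\|d\|$ whenever $w\in S$, $f(w)\le f(w^0)$ and $\|d\|\le\epsilon$.

Stationary points solve (1) when $M,N$ are X-row-block-sufficient and $\psi$ has the properties (i)–(vi) of [15, Section 3], as their functions $\psi_2$–$\psi_5$ do. Finding conditions that guarantee (H2), a hypothesis in the tradition of [13,21], was posed there as an open problem.

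Later work addresses parts of this question. Bounded descent sequences of semialgebraic functions converge, and the rate is linear if the Kurdyka–Łojasiewicz exponent is $1/2$ [2,12]. Boundedness and the exponent, however, have to be established separately. Ye and Zhou [23] give verifiable conditions for an error bound near a given solution of an SOC complementarity system. Sard theorems for semialgebraic mappings [9] yield generic transversality and generic *local* linear convergence of alternating projections [7].

For monotone variational inequalities, projection-type methods converge linearly under an error bound [20]. Ding, Lu and Yang [5] recently obtained local linear rates for splitting methods on convex conic programs under strict complementarity. Xiao, Zhang and Zhong [22] analyze projected gradient steps on the polyhedral complementarity set, with linear rates under a bounded level set assumption. These results do not give global linear convergence for (1), which may be nonpolyhedral and nonmonotone and may have an unbounded, nonconvex solution set.

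In this paper we prove such a result. We take the bilinear function $\psi=\langle x,y\rangle$, which appears in [15] but lacks property (vi), and add to the PGD method a test for reducing $\gamma$. Each iteration still needs one projection onto $S$. Let the data satisfy the row sufficiency condition (R) of Section 2, which is weaker than X-row-block-sufficiency. Our main result, Theorem 4.2, gives linear convergence to a *solution* from every starting point in $S$ in each of two cases.

1. The cone $\mathcal E$ is semialgebraic and $r$ lies outside a closed set $\Sigma$ whose dimension is smaller than that of the set of feasible right-hand sides. Neither (H1) nor (H2) is assumed, and existence of a solution is part of the conclusion.
2. The cone $\mathcal E$ is arbitrary and the upper Lipschitz condition (EB) of Section 3 holds. For X-row-block-sufficient data, (EB) follows from (H2) for any of $\psi_2$–$\psi_5$, and (H1) is not needed.

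The first case covers $\mathcal E=\{0\}$, orthants and products of SOCs, which are all the cones used in [15]. In both cases the unmodified PGD method with the bilinear function also converges linearly if $\gamma$ is small enough for the starting point. Changing the merit function is essential: we exhibit a problem on which (H2) fails for every $r$ and every $\psi$ with properties (i)–(vi) and a locally Lipschitz gradient.

Section 2 introduces condition (R) and gives examples. Section 3 proves the error bounds, and Section 4 contains the algorithm and its convergence analysis. Section 5 shows the limits of the results.

As for notation, $\|\cdot\|$ is the Euclidean norm, $[\cdot]^+_C$ is the projection onto a closed convex cone $C$, and $C^\circ$ is its polar. We put $S^*:=-S^\circ=\mathcal K\times\mathcal K\times\{0\}$ and

$$
Aw:=E(Mx-Ny+Pz),\quad Bw:=(y,x,0),\quad g(w):=\langle x,y\rangle,\quad u(w):=[Aw-r]^+_{\mathcal E^\circ}.
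$$

The solution set of (1) is $\mathcal W=\{w\in S\mid u(w)=0,\ g(w)=0\}$, and the distance to the empty set is $+\infty$. The feasible right-hand sides form the convex cone $A(S)-\mathcal E$. It has nonempty interior in its span $V:=\operatorname{range}A+\operatorname{span}\mathcal E$, and "almost every" refers to Lebesgue measure on $V$.

## 2. Preliminaries and examples

By the Moreau decomposition,

$$
Aw-r=u(w)+e,\qquad e\in\mathcal E,\quad u(w)\in\mathcal E^\circ,\quad\langle u(w),e\rangle=0. \tag{3}
$$

In particular $u(w)\in V$. The mapping $u$ is Lipschitz continuous with constant $\|A\|$, and $\frac12\|u(w)\|^2=\frac12\operatorname{dist}^2(Aw-r,\mathcal E)$ has gradient $A^Tu(w)$.

For $a=(a_1,a_2)\in\mathbb R\times\mathbb R^{n_i-1}$, let $Ja:=(a_1,-a_2)$ and $\det(a):=a_1^2-\|a_2\|^2$. We call a pair $(a,b)$ *aligned* if

$$
\det(a)\det(b)\ge0\quad\text{and}\quad\langle a,b\rangle\ge\sqrt{\det(a)\det(b)}.
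$$

The aligned pairs form a closed cone.

**Lemma 2.1.** *Let $x,y,\xi,\zeta\in\mathcal K^{n_i}$ satisfy $\langle\xi,x\rangle=\langle\zeta,y\rangle=0$. Then $(\xi-y,\zeta-x)$ is aligned and $\langle\xi-y,\zeta-x\rangle\ge\langle x,y\rangle$.*

**Proof.** The inner product equals $\langle\xi,\zeta\rangle+\langle x,y\rangle$, which gives the inequality. Hence the pair is aligned if one of its determinants vanishes. Also, two vectors $a,b$ in $\mathcal K^{n_i}$, or two in $-\mathcal K^{n_i}$, are aligned, because
$$\langle a,b\rangle\ge a_1b_1-\|a_2\|\|b_2\|\ge\sqrt{\det(a)\det(b)}.$$

Suppose that $\xi=0$. Either $\det(y)=0$, or $y$ is an interior point, in which case $\zeta=0$ and the pair is $(-y,-x)$. Both alternatives give alignment. The cases $\zeta=0$, $x=0$ and $y=0$ are symmetric.

If all four vectors are nonzero, then $\det(x)=\det(y)=0$, $\xi=\alpha Jx$ and $\zeta=\beta Jy$ with $\alpha,\beta>0$. The two determinants are $-2\alpha\langle x,y\rangle$ and $-2\beta\langle x,y\rangle$. The inner product is $(1+\alpha\beta)\langle x,y\rangle\ge2\sqrt{\alpha\beta}\langle x,y\rangle$. $\square$

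Our assumption on the matrices is the following.

**Condition (R).** If $v\in E^T\mathcal E^\circ$, $P^Tv=0$, and $\big((M^Tv)_i,-(N^Tv)_i\big)$ is aligned for every $i$, then $\langle(M^Tv)_i,(N^Tv)_i\rangle=0$ for every $i$.

X-row-block-sufficiency [15] requires the same conclusion whenever $v$ lies in the polar of $\{\omega\mid E\omega\in\mathcal E\}$ and $\langle(M^Tv)_i,(N^Tv)_i\rangle\le0$ for every $i$. It therefore implies (R), and so does copositivity of $MN^T$ on that polar cone. Row sufficiency originates in [4]; see [8] for the extended problem and [17] for Jordan algebras. The next two examples satisfy (R) without being X-row-block-sufficient. In both, $E=I$ and $\mathcal E=\{0\}$.

### 2.1. Convex quadratic SOC programs

Let $Q$ be symmetric positive semidefinite. The KKT system for minimizing $\frac12x^TQx+c^Tx$ subject to $Hx=b$, $x\in\mathcal K$ is (1) with

$$
M=\begin{bmatrix}Q\\H\end{bmatrix},\quad N=\begin{bmatrix}I\\0\end{bmatrix},\quad P=\begin{bmatrix}-H^T\\0\end{bmatrix},\quad r=\begin{bmatrix}-c\\b\end{bmatrix}.
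$$

For $v=(v',v'')$ we have $\langle M^Tv,N^Tv\rangle=\langle Qv',v'\rangle+\langle v'',Hv'\rangle$. This is nonnegative when $P^Tv=-Hv'=0$, so (R) holds. If $H\ne0$, take $v'$ supported in one block with $Hv'\neq0$, and $v''=-tHv'$ with $t$ large. This violates X-row-block-sufficiency.

### 2.2. A nonmonotone problem on one cone

Let $\mathcal K=\mathcal K^3$, $N=I$, $P=0$ and $M^Tv=(v_1+2v_2,\,-2v_1-v_2,\,v_3)$. Then $\langle M^Tv,v\rangle=v_1^2-v_2^2+v_3^2$, which takes negative values. Whenever it is negative, $\det(v)<0$ and $\det(M^Tv)=3(v_2^2-v_1^2)-v_3^2>0$. The pair $(M^Tv,-v)$ is then not aligned, so (R) holds.

## 3. The bilinear reformulation and its error bounds

We now consider (2) with the objective

$$
f_\gamma(w):=\tfrac12\|u(w)\|^2+\gamma g(w),\qquad\nabla f_\gamma(w)=A^Tu(w)+\gamma Bw. \tag{4}
$$

It is nonnegative on $S$ and vanishes there exactly on $\mathcal W$. Fix $\bar\gamma>0$ and $0<\rho_-\le\rho_+$. Throughout this section, $w\in S$, $\gamma\in(0,\bar\gamma]$ and $\rho\in[\rho_-,\rho_+]$. We write $u=u(w)$ and

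$$
w^+:=[w-\rho^{-1}\nabla f_\gamma(w)]^+_S,\qquad d:=w^+-w,\qquad D:=\sqrt{-\langle\nabla f_\gamma(w),d\rangle}. \tag{5}
$$

The vector $\xi:=\nabla f_\gamma(w)+\rho d$ satisfies

$$
\xi\in S^*,\qquad\langle\xi,w^+\rangle=0,\qquad D^2=\rho\|d\|^2+\langle\xi,w\rangle\ge\rho\|d\|^2. \tag{6}
$$

The first two relations are the Moreau decomposition, and they imply the third. Thus $D$ is well defined, and it vanishes exactly at stationary points. A closely related stationarity measure is used in [10].

**Lemma 3.1.** (a) *If $w'\in S$ and $u(w')=0$, then*

$$
\|u\|^2+\gamma\langle Bw,w-w'\rangle\le D^2-\rho\|d\|^2-\rho\langle d,w-w'\rangle. \tag{7}
$$

(b) *Let $b:=\xi-\gamma Bw^+$. There is $c_0$, depending only on $\|A\|,\bar\gamma,\rho_\pm$, such that*

$$
\|b-A^Tu\|\le c_0D,\qquad\gamma|g(w)-g(w^+)|\le c_0D(D+\|u\|). \tag{8}
$$

*Moreover,*

$$
b_z=0,\qquad(b_{x_i},b_{y_i})\text{ is aligned for every }i,\qquad\langle b_x,b_y\rangle\ge\gamma^2g(w^+). \tag{9}
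$$

**Proof.** (a) By (3) and $Aw'-r\in\mathcal E$, we have $\langle A^Tu,w-w'\rangle\ge\|u\|^2$. So the left side of (7) is at most
$$\langle\nabla f_\gamma(w),w-w'\rangle=\langle\xi-\rho d,w-w'\rangle.$$
Now use $\langle\xi,w'\rangle\ge0$ and (6).

(b) Direct computation gives $b-A^Tu=\rho d-\gamma Bd$ and

$$
\gamma g(w)-\gamma g(w^+)=D^2+\langle A^Tu,d\rangle-\gamma\langle d_x,d_y\rangle .
$$

Since $\|d\|\le D/\sqrt{\rho_-}$, these imply (8). The complementarity in (6) holds block by block. Applying Lemma 2.1 to $\gamma x_i^+,\gamma y_i^+,\xi_{x_i},\xi_{y_i}$ yields (9). $\square$

The algorithm will reduce $\gamma$ when

$$
(1+\|w\|)D+\gamma\sqrt{g(w)}<\gamma\|u\|. \tag{10}
$$

This says that $w$ is nearly stationary and nearly complementary in comparison with its infeasibility. Under (R), the failure of (10) is itself an error bound. The proof is a quantitative form of the sign argument for stationary points in [4,15,19].

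**Proposition 3.1.** *Fix $\gamma$. The constants below are independent of $w$ and $\rho$.*

(a) *There is $c$ such that $\gamma g(w)\le c\max\{\|u\|,D\}^2$.*

(b) *If (R) holds, there is $c$ such that, whenever (10) fails,*

$$
\sqrt{f_\gamma(w)}\le c\,(1+\|w\|)D. \tag{11}
$$

**Proof.** (a) By (9), $\gamma^2g(w^+)\le\frac12\|b\|^2$. Combine this with (8).

(b) We claim that, for some $c'$ and all $w,\rho$,

$$
\sqrt{g(w)}\le\tfrac12\|u\|+c'D. \tag{12}
$$

Otherwise there are points $w^j$ and parameters $\rho_j$ with $t_j:=\sqrt{g(w^j)}>\frac12\|u^j\|+jD_j$. Then $D_j/t_j\to0$, and along a subsequence $u^j/t_j\to\nu\in\mathcal E^\circ$. Put $v=E^T\nu$. By (8),

$$
b^j/t_j\to A^T\nu=(M^Tv,-N^Tv,P^Tv),\qquad g\big((w^j)^+\big)/t_j^2\to1 .
$$

Passing to the limit in (9) shows that $P^Tv=0$, that all pairs $((M^Tv)_i,-(N^Tv)_i)$ are aligned, and that $-\langle M^Tv,N^Tv\rangle\ge\gamma^2>0$. This contradicts (R) and proves (12).

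If (10) fails, then (12) gives $\frac\gamma2\|u\|\le(1+\|w\|+\gamma c')D$. Together with (12), this proves (11). $\square$

It remains to find out when (10) can hold with $\gamma$ and $\|u\|$ both small. Let $\Sigma$ be the set of all $r\in V$ with the following property: for every $t>0$ there exist

$$
w\in S,\ \ \xi\in S^*,\ \ e\in\mathcal E,\ \ \nu\in\mathcal E^\circ\cap V,\ \ \lambda\ge0\quad\text{with}\quad\|\nu\|=1,\ \ \langle\xi,w\rangle=\langle\nu,e\rangle=0 \tag{13}
$$

such that

$$
\|Aw-e-r\|+(1+\|w\|)\,\|A^T\nu+\lambda Bw-\xi\|+\lambda g(w)<t. \tag{14}
$$

The set $\Sigma$ depends only on $A$, $\mathcal K$ and $\mathcal E$. It is modeled on the generalized critical values of Kurdyka, Orro and Simon [11], from whom we take the weight $1+\|w\|$. The term $\lambda g(w)$ accounts for points that are only approximately complementary. Neither $w$ nor $\lambda$ is required to stay bounded as $t\to0$.

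**Theorem 3.1.** *Let $\mathcal E$ be semialgebraic and $M,N,P,E$ arbitrary. Then $\Sigma$ is a closed semialgebraic set with empty interior in $V$. In particular, it has lower dimension than $V$ and measure zero.*

**Proof.** The set $\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem. It is closed because the left side of (14) is 1-Lipschitz in $r$.

Suppose that $\Sigma$ contains an open ball $U$ of $V$. By semialgebraic choice [6], we may select $w,\xi,e,\nu,\lambda$ satisfying (13) and (14) as semialgebraic functions of $(r,t)\in U\times(0,1)$. Put $\eta:=Aw-e-r$. Apply Lemma A.1 of the Appendix to $g(w)$ and to the coordinates of $w$ and $\eta$. We obtain a ball $U'\subseteq U$ and $t_0,C>0$ such that these functions are continuously differentiable on $U'\times(0,t_0)$, and

$$
\|\dot w\|\le C\|w\|,\qquad\|\dot\eta\|\le C\|\eta\|,\qquad|\langle Bw,\dot w\rangle|\le Cg(w).
$$

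Here a dot denotes the derivative with respect to $r$ along any unit vector of $V$.

Fix $(r,t)\in U'\times(0,t_0)$ and differentiate along the vector $\nu=\nu(r,t)$. The function $r'\mapsto\langle\nu(r,t),e(r',t)\rangle$ is nonpositive and vanishes at $r'=r$. Hence $\langle\nu,\dot e\rangle=0$. Likewise, $r'\mapsto\langle\xi(r,t),w(r',t)\rangle$ is nonnegative and vanishes at $r$, so $\langle\xi,\dot w\rangle=0$.

Differentiating $r=Aw-e-\eta$ and taking the inner product with $\nu$, we get

$$
1=\langle A^T\nu+\lambda Bw-\xi,\dot w\rangle-\lambda\langle Bw,\dot w\rangle-\langle\nu,\dot\eta\rangle\le Ct,
$$

where the last step uses (14). This is false for small $t$. $\square$

**Proposition 3.2.** *Let $r\notin\Sigma$ and $c>0$. There is $\delta>0$ such that, for all $w,\gamma,\rho$,*

$$
\|u\|\le\delta\ \text{ and }\ \gamma g(w)\le c\|u\|^2\quad\Longrightarrow\quad(1+\|w\|)D\ge\delta\|u\|.
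$$

**Proof.** Otherwise there is a sequence of triples $(w,\gamma,\rho)$ along which

$$
0\ne u\to0,\qquad\gamma g(w)\le c\|u\|^2,\qquad(1+\|w\|)D/\|u\|\to0.
$$

With $e$ as in (3), the tuple
$$\big(w^+,\ \xi/\|u\|,\ e,\ u/\|u\|,\ \gamma/\|u\|\big)$$
satisfies (13). We estimate the three terms of (14) for this tuple, using (8).

The first term is $\|u+Ad\|$, which tends to zero. The second is

$$
(1+\|w^+\|)\frac{\|A^Tu-b\|}{\|u\|}\le c_0(1+\|d\|)\frac{(1+\|w\|)D}{\|u\|}\to0.
$$

Once $D\le\|u\|$, the third is $\gamma g(w^+)/\|u\|\le(c+2c_0)\|u\|\to0$. Hence $r\in\Sigma$, a contradiction. $\square$

For right-hand sides in $\Sigma$, and for cones $\mathcal E$ that are not semialgebraic, we use a condition that involves no merit function.

**Condition (EB).** There are $\kappa,\delta_0>0$ such that $\operatorname{dist}(w,\mathcal W)\le\kappa\|u(w)\|$ for all $w\in S$ with $g(w)=0$ and $\|u(w)\|\le\delta_0$.

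Such a point $w$ solves (1) with $r+u(w)$ in place of $r$. So (EB) expresses upper Lipschitz continuity of the solution set with respect to $r$.

**Proposition 3.3.** *If $r\notin\Sigma$ or (EB) holds, there is $\delta>0$ such that (10) fails whenever $\gamma\le\delta$ and $\|u\|\le\delta$.*

**Proof.** Inequality (10) implies $\sqrt{g(w)}<\|u\|$ and $(1+\|w\|)D<\gamma\|u\|$. If $r\notin\Sigma$, the assertion follows from Proposition 3.2 with $c=\bar\gamma$.

Now assume (EB) and (10). Put $x'=[x-y]^+_{\mathcal K}$, $y'=[y-x]^+_{\mathcal K}$ and $w'=(x',y',z)$. Then $g(w')=0$ and $x-x'=y-y'$, so

$$
\tfrac12\|w-w'\|^2=\langle x-x',y-y'\rangle\le g(w)<\|u\|^2.
$$

Consequently $\|u(w')\|\le(1+\sqrt2\|A\|)\|u\|$. If $\|u\|$ is small enough, (EB) provides $w^*\in\mathcal W$ with

$$
\|w-w^*\|\le\kappa'\|u\|,\qquad\kappa':=\sqrt2+\kappa(1+\sqrt2\|A\|).
$$

Since $g(w^*)=0$,

$$
\langle Bw,w-w^*\rangle=g(w)+\langle x-x^*,y-y^*\rangle\ge-\tfrac12\|w-w^*\|^2.
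$$

Apply (7) with $w^*$ as the feasible point. Using $\rho\|d\|\le\sqrt{\rho_+}D$ and $D<\gamma\|u\|$, and dividing by $\|u\|^2$, we obtain

$$
1\le\tfrac12\gamma\kappa'^2+\gamma^2+\gamma\kappa'\sqrt{\rho_+}.
$$

This is impossible for small $\gamma$. $\square$

The next proposition compares (EB) with the hypothesis of [15].

**Proposition 3.4.** *Let $\psi$ be continuously differentiable, nonnegative on $\mathcal K\times\mathcal K$, and zero at complementary pairs. Suppose that all stationary points of (2) solve (1), and that (H2) holds with $f(w^0)>0$. Then (EB) holds.*

**Proof.** A point $w\in S$ with $g(w)=0$ minimizes $\psi$ over $S$. Hence $w=[w-\rho^{-1}\gamma\nabla\psi(w)]^+_S$. By nonexpansiveness of the projection, the direction associated with $f$ has norm at most $\|A\|\|u\|/\rho$. For small $\|u\|$ we also have $f(w)=\frac12\|u\|^2\le f(w^0)$. Thus (H2) gives $\operatorname{dist}(w,\mathcal W)\le\tau\|A\|\|u\|/\rho$. $\square$

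Condition (EB) also holds for every $r$ when $\mathcal E$ is polyhedral and all $n_i\le2$. This follows from Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz at every point [18].

## 4. Solving the SOC constrained problem

**Algorithm 4.1** *(PGD method with weight reduction).*

**Step 0.** Choose $w^0\in S$, $\gamma_0\in(0,\bar\gamma]$ and $\beta,\sigma\in(0,1)$. Set $k:=0$.

**Step 1.** Choose $\rho_k\in[\rho_-,\rho_+]$, and compute $d^k$ and $D_k$ from (5) at $(w^k,\gamma_k,\rho_k)$.

**Step 2.** Set $w^{k+1}:=w^k+\alpha_kd^k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$f_{\gamma_k}(w^k+\alpha d^k)\le f_{\gamma_k}(w^k)-\sigma\alpha D_k^2 .$$

**Step 3.** If (10) holds at $(w^k,\gamma_k,\rho_k)$, set $\gamma_{k+1}:=\gamma_k/(2+\|w^{k+1}\|)$. Otherwise set $\gamma_{k+1}:=\gamma_k$. Increase $k$ by one and return to Step 1.

Since $\bar\gamma$ is arbitrary, so is $\gamma_0$. Keeping $\gamma_k$ constant gives exactly the PGD method of [15] for the bilinear function. We omit a stopping test, so the sequence remains at a solution if it reaches one.

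Write $F_k:=f_{\gamma_k}(w^k)$. We say that the method *converges linearly to a solution* if $\{w^k\}$ converges at least R-linearly to a point of $\mathcal W$, and $F_{k+1}\le\theta F_k$ for some $\theta<1$ and all large $k$. The next two lemmas apply to Steps 1 and 2 with any nonincreasing positive weights.

**Lemma 4.1.** (a) *There is $\alpha_->0$ such that $\alpha_k\ge\alpha_-$ and*

$$
F_{k+1}\le F_k-\sigma\alpha_kD_k^2,\qquad\|w^{k+1}-w^k\|\le\alpha_kD_k/\sqrt{\rho_-}. \tag{15}
$$

*In particular, $F_k$ decreases to a limit $F_\infty\ge0$, and $D_k\to0$.*

(b) *Fix $\bar w\in S$ with $u(\bar w)=0$, and let $c_1:=2\|\bar w\|+\sqrt{2f_{\bar\gamma}(w^0)/(\sigma\rho_-)}$. Then, for every $j$,*

$$
2F_\infty\le\gamma_j\|\bar w\|\,(\|w^j\|+c_1). \tag{16}
$$

**Proof.** (a) The iterates lie in $S$ by convexity. The gradient (4) is Lipschitz continuous with constant $L=\|A\|^2+\bar\gamma$. By (6),

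$$
f_{\gamma_k}(w^k+\alpha d^k)\le F_k-\alpha D_k^2+\frac{L\alpha^2}{2\rho_-}D_k^2.
$$

So we may take $\alpha_-=\min\{1,2\beta(1-\sigma)\rho_-/L\}$. Reducing the weight does not increase the objective on $S$, and (15) follows.

(b) We have $\langle Bw,w-\bar w\rangle\ge2g(w)-\|w\|\|\bar w\|$. Hence (7) gives

$$
2F_k-\gamma_k\|w^k\|\|\bar w\|\le D_k^2-\rho_k\|d^k\|^2-\rho_k\langle d^k,w^k-\bar w\rangle. \tag{17}
$$

If the left side of (17) is nonnegative, then by $\alpha_k\le1$ and (15),

$$
\|w^{k+1}-\bar w\|^2-\|w^k-\bar w\|^2\le2\alpha_k\big(\langle d^k,w^k-\bar w\rangle+\|d^k\|^2\big)\le\frac{2(F_k-F_{k+1})}{\sigma\rho_-}.
$$

In that case $\Phi_{k+1}\le\Phi_k$, where $\Phi_k:=\|w^k-\bar w\|^2+2F_k/(\sigma\rho_-)$.

Let $R:=\|w^j\|+c_1$, and suppose that (16) fails. If $k\ge j$ and $\Phi_k\le\Phi_j$, then $\|w^k\|\le\|\bar w\|+\sqrt{\Phi_j}\le R$. The left side of (17) is then at least $2F_\infty-\gamma_jR\|\bar w\|>0$, so $\Phi_{k+1}\le\Phi_k$. By induction, these bounds hold for all $k\ge j$. But the right side of (17) now tends to zero, because $\{w^k\}$ is bounded and $D_k\to0$. This is a contradiction. $\square$

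The second lemma combines the usual linear rate argument with the length estimate that is used in [11] to prevent escape to infinity.

**Lemma 4.2.** *Suppose that, for all large $k$, the weight $\gamma_k$ is constant and $\sqrt{F_k}\le c(1+\|w^k\|)D_k$. Then the method converges linearly to a solution.*

**Proof.** If some $F_k=0$, then $w^k\in\mathcal W$ and, by (15), the sequence is constant from then on. Otherwise, (15) gives for large $k$

$$
\sqrt{F_k}-\sqrt{F_{k+1}}\ge\frac{\sigma\alpha_kD_k^2}{2\sqrt{F_k}}\ge\frac{\sigma\sqrt{\rho_-}}{2c}\,s_k,\qquad s_k:=\frac{\|w^{k+1}-w^k\|}{1+\|w^k\|}.
$$

Thus $\sum_ks_k<\infty$. Since $1+\|w^{k+1}\|\le(1+\|w^k\|)(1+s_k)$, the number $R:=\sup_k(1+\|w^k\|)$ is finite. Using (15) again, we obtain for large $k$

$$
F_{k+1}\le\Big(1-\frac{\sigma\alpha_-}{c^2R^2}\Big)F_k,\qquad\|w^{k+1}-w^k\|^2\le\frac{F_k}{\sigma\rho_-}.
$$

Therefore $\{w^k\}$ converges R-linearly. Its limit is a zero in $S$ of $f_\gamma$, where $\gamma>0$ is the final weight, and so belongs to $\mathcal W$. $\square$

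We first describe the behavior of the algorithm for an arbitrary feasible right-hand side.

**Theorem 4.1.** *Suppose that (R) holds, and let $\{w^k\}$ be generated by Algorithm 4.1.*

(a) *If the weight is reduced finitely often, the method converges linearly to a solution.*

(b) *If it is reduced infinitely often, then $u(w^k)\to0$, and $g(w^k)\to0$ along the iterations at which it is reduced.*

**Proof.** (a) The weight is eventually constant and (10) eventually fails. Apply Proposition 3.1(b) and Lemma 4.2.

(b) Each reduction at least halves the weight, so $\gamma_k\to0$. At a reduction, $\gamma_{k+1}(2+\|w^{k+1}\|)=\gamma_k$. Taking $j=k+1$ in (16) along these iterations gives $F_\infty=0$. Hence $u(w^k)\to0$. At the same iterations, (10) gives $g(w^k)<\|u(w^k)\|^2$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Suppose that (R) holds, that $r$ is feasible, and that either $r\notin\Sigma$ or (EB) holds. Then (1) is solvable, and the following statements are true.*

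(a) *For every $w^0\in S$ and every initial weight, Algorithm 4.1 reduces the weight finitely often and converges linearly to a solution.*

(b) *For every bounded set $S_0\subseteq S$ there is $\gamma_*>0$ such that the PGD method for $f_\gamma$, with any fixed $\gamma\in(0,\gamma_*]$ and any $w^0\in S_0$, converges linearly to a solution.*

*In particular, if (R) holds and $\mathcal E$ is semialgebraic, these conclusions hold for every feasible $r$ outside a closed semialgebraic set of lower dimension than $V$, and hence for almost every feasible $r$.*

**Proof.** Let $\delta$ be given by Proposition 3.3.

(a) Suppose that there are infinitely many reductions. By Theorem 4.1(b), we have $\gamma_k\le\delta$ and $\|u(w^k)\|\le\delta$ for all large $k$. Then (10) fails for all large $k$, a contradiction. So Theorem 4.1(a) applies.

(b) The quantity $\|w^0\|+c_1$ is bounded for $w^0\in S_0$. By (16) with $j=0$, we can choose $\gamma_*\le\min\{\delta,\bar\gamma\}$ so that $2F_\infty<\delta^2$ for all $\gamma\le\gamma_*$ and $w^0\in S_0$. Then $\|u(w^k)\|\le\delta$ for large $k$, so (10) eventually fails. Proposition 3.1(b) and Lemma 4.2 give the conclusion.

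The last assertion follows from Theorem 3.1. $\square$

Without row sufficiency, the conclusion survives below a fixed objective level. That level set need not be bounded.

**Theorem 4.3.** *Let $M,N,P,E$ be arbitrary, let $r\notin\Sigma$, and fix $\gamma>0$. There is $\varepsilon>0$ such that the PGD method for $f_\gamma$ converges linearly to a solution whenever $f_\gamma(w^k)\le\varepsilon$ for some $k$.*

**Proof.** Take $\bar\gamma=\gamma$, the constant $c$ of Proposition 3.1(a), and the corresponding $\delta$ of Proposition 3.2. Put $\varepsilon=\delta^2/2$, and let $w\in S$ satisfy $f_\gamma(w)\le\varepsilon$.

If $D\ge\|u\|$, then $f_\gamma(w)\le(c+\frac12)D^2$. Otherwise $\gamma g(w)\le c\|u\|^2$, and Proposition 3.2 gives

$$
f_\gamma(w)\le(c+\tfrac12)\|u\|^2\le(c+\tfrac12)\delta^{-2}(1+\|w\|)^2D^2.
$$

So an inequality of the form (11) holds on the whole level set, and Lemma 4.2 applies. $\square$

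## 5. Limits of the results

We first show that the merit functions with properties (i)–(vi) of [15] do not admit an analogous generic verification of (H2). For a single cone, the properties used directly are the following.

- (i) On $\mathcal K\times\mathcal K$, $\psi$ is nonnegative and vanishes exactly at complementary pairs.
- (v) If $x,y,s\in\mathcal K$ and $\langle s,y\rangle=0$, then $\langle s,\nabla_x\psi(x,y)\rangle=0$.
- (vi) The gradient of $\psi$ vanishes at complementary pairs.

**Proposition 5.1.** *Consider (1) with $\mathcal K=\mathcal K^3$, no variable $z$, and the single constraint $x_1-y_1\ge r$. That is, $M=N=(1,0,0)$, $E=1$ and $\mathcal E=\mathbb R_+$.*

(a) *Condition (R) holds and $\Sigma=\emptyset$, so Theorem 4.2 applies for every $r$.*

(b) *Let $\psi$ have properties (i)–(vi) of [15] and a locally Lipschitz gradient. Then (H2) fails for all $r$, all $\gamma,\rho>0$, and all $w^0$ with $f(w^0)>0$.*

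**Proof.** (a) Every $r$ is feasible, and $MN^T=1$ gives (R). In (13) we must have $\nu=-1$. So (14) would make $\xi-\lambda Bw$ approach $(-e_1,e_1)$, where $e_1=(1,0,0)$. This is impossible, because its two components have nonnegative inner product by Lemma 2.1.

(b) Since $MN^T>0$, [15, Theorem 3.1(b)] shows that $\widehat S=\mathcal W$. Fix $a>\max\{r,0\}$. Let $s=(1,1,0)$, $\bar s=(1,-1,0)$, $e_3=(0,0,1)$, and

$$
y_\varepsilon:=\varepsilon\bar s,\qquad x_\varepsilon(t):=ts+\varepsilon\bar s+2\sqrt{a\varepsilon}\,e_3 .
$$

Then $\det(x_\varepsilon(t))=4\varepsilon(t-a)$. For $t\ge a$, the pair $(x_\varepsilon(t),y_\varepsilon)$ belongs to $S$ and satisfies the constraint. Since $\langle s,y_\varepsilon\rangle=0$, property (v) shows that $\psi(x_\varepsilon(t),y_\varepsilon)$ is constant for $t\ge a$.

The vector $(\varepsilon/a)Jx_\varepsilon(a)$ is complementary to $x_\varepsilon(a)$ and differs from $y_\varepsilon$ by $O(\varepsilon^{3/2})$. By (i), (vi) and the Lipschitz continuity of $\nabla\psi$, the constant value is $O(\varepsilon^3)$. Thus $w_\varepsilon:=(x_\varepsilon(2a),y_\varepsilon)$ satisfies $f(w_\varepsilon)=O(\varepsilon^3)$.

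The direction $d$ at $w_\varepsilon$ tends to zero, because $\nabla f(w_\varepsilon)\to0$. Let $L$ be a Lipschitz constant of $\nabla f$ near $(2as,0)$ and put $\alpha=\min\{1,\rho/L\}$. Then
$$0\le f(w_\varepsilon+\alpha d)\le f(w_\varepsilon)-\tfrac12\alpha\rho\|d\|^2,$$
so $\|d\|=O(\varepsilon^{3/2})$.

On the other hand, the smaller spectral value $x_1-\|(x_2,x_3)\|$ is $\sqrt2$-Lipschitz in $x$ and equals $\varepsilon(1+o(1))$ at $x_\varepsilon(2a)$. For small $\varepsilon$, every $(x,y)$ within $\varepsilon/2$ of $w_\varepsilon$ therefore has $x\in\operatorname{int}\mathcal K$ and $y\neq0$, and is not a solution. Hence $\operatorname{dist}(w_\varepsilon,\widehat S)/\|d\|\to\infty$. $\square$

Hypothesis (H1) also fails in this example, and the convergence can indeed be sublinear. Take $r\le0$, and either $\psi_2=\frac12\langle x,y\rangle^2$ or $\psi_4=\ln(1+\langle x,y\rangle^2)$. Start from $x^0=y^0=t_0e_1$ with $t_0>0$ and $4\gamma t_0^2\le\rho_-$. Then $x^k=y^k=t_ke_1$, where
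$$t_k(1-2\gamma t_k^2/\rho_-)\le t_{k+1}\le t_k.$$
So $t_{k+1}^{-2}-t_k^{-2}$ is bounded, and $\operatorname{dist}(w^k,\mathcal W)$ is at least a positive multiple of $(k+1)^{-1/2}$.

Next we show that exceptional right-hand sides cannot be avoided by any choice of smooth merit function or weights.

**Proposition 5.2.** *Consider (1) with $\mathcal K=\mathcal K^3$ and the constraints $x_1=1$, $x_2=1$, $y_3=0$. It is solvable and has $MN^T=0$. Let $\psi$ be continuously differentiable with property (i). Run the PGD method for (2) with any positive weights and $\rho_k\in[\rho_-,\rho_+]$. If $y^0=0$, $x_3^0\ne0$, and $x^0\in\mathcal K$ is close enough to $(1,1,0)$, then $\sum_k\|u(w^k)\|=\infty$. In particular, the method does not converge linearly to a solution.*

**Proof.** The point $((1,1,0),0)$ is a solution, and $MN^T=0$ because the constraints involve different coordinates of $x$ and $y$.

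Property (i) gives $\nabla_x\psi(x,0)=0$ and $\nabla_y\psi(x,0)\in\mathcal K$ for $x\in\mathcal K$. Hence $y^k=0$ for all $k$. The vector $u^k=(x_1^k-1,x_2^k-1,0)$ has nonincreasing norm, and the point projected onto $\mathcal K$ is $\hat x=x^k-u^k/\rho_k$.

Assume that $(1+1/\rho_-)\|u^0\|\le\frac12$, so that $\hat x_1,\hat x_2\ge\frac12$. Let $h:=\|(\hat x_2,\hat x_3)\|$. The projection multiplies the third coordinate by
$$\theta_k=\min\{1,(\hat x_1+h)/(2h)\}\in[\tfrac12,1].$$
Since $x^k\in\mathcal K$, we have $h-\hat x_1\le\sqrt2\|u^k\|/\rho_-$, and so $1-\theta_k\le\sqrt2\|u^k\|/\rho_-$. Moreover,

$$
x_3^{k+1}=\big(1-\alpha_k(1-\theta_k)\big)x_3^k.
$$

If $\sum_k\|u^k\|<\infty$, then $x_3^k$ has a nonzero limit. But $u^k\to0$ forces $(x_3^k)^2\le(x_1^k)^2-(x_2^k)^2\to0$, a contradiction. $\square$

Finally, $\gamma_*$ in Theorem 4.2(b) must depend on $S_0$. Take $n=1$ and the constraint $y=1$, for which (R) and (EB) hold. Every point $(x,0)$ with $x\ge1/\gamma$ is stationary for $f_\gamma=\frac12(y-1)^2+\gamma xy$ and is not a solution. Step 3 of Algorithm 4.1 removes this dependence.

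## 6. Conclusions

With the bilinear merit function and a test for reducing its weight, the PGD method converges linearly to a solution of the extended SOCLCP from every starting point in $S$. This was proved under the row sufficiency condition (R), for almost every feasible right-hand side when $\mathcal E$ is semialgebraic, and under (EB) when $\mathcal E$ is arbitrary. Neither bounded level sets nor strict complementarity is assumed. For the remaining feasible right-hand sides, the method still produces points with arbitrarily small residuals.

In Sections 3 and 4, apart from the polyhedral remark, the Lorentz structure enters only through alignment. Under X-row-block-sufficiency, the same proofs therefore apply to any product of semialgebraic self-dual cones, including positive semidefinite cones. Our rates are asymptotic, and their constants depend on the data and on the starting point. Explicit bounds on these constants, and the numerical performance of Algorithm 4.1, remain to be studied.

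## Appendix A

The following lemma is known in substance from the Puiseux theorem with parameters [16]. We include a direct proof based on standard facts of semialgebraic geometry [3,6].

**Lemma A.1.** *Let $U$ be an open ball in a Euclidean space, and let $\varphi_1,\dots,\varphi_s$ be semialgebraic functions on $U\times(0,1)$. There are an open ball $U'\subseteq U$ and $t_0,C>0$ such that each $\varphi_i$ is continuously differentiable on $U'\times(0,t_0)$ and satisfies $\|\nabla_r\varphi_i(r,t)\|\le C|\varphi_i(r,t)|$ there.*

**Proof.** Since we may shrink the domain finitely many times, it suffices to treat one function $\varphi$ and one coordinate $r_j$. A semialgebraic set with empty interior has measure zero. This gives the following principle:

$(*)$ If countably many semialgebraic sets cover a ball, then one of them contains a ball.

Partition $U\times(0,1)$ into four semialgebraic sets. Three are open sets on which $\varphi$ is continuously differentiable and, respectively, positive, negative or zero. The fourth has empty interior. For each $r$, one of the four contains $\{r\}\times(0,1/k)$ for some integer $k$. By $(*)$, the same set and the same $k$ work for all $r$ in a ball, and this set cannot be the fourth. If $\varphi=0$ on it, we are done.

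Otherwise let $h:=(\partial\varphi/\partial r_j)/\varphi$ on this smaller domain. For each $r$, the function $h(r,\cdot)$ is semialgebraic. By its Puiseux expansion at $t=0$, there is an integer $k$ such that one of

$$
|h(r,t)|\le k,\qquad h(r,t)\ge t^{-1/k},\qquad h(r,t)\le-t^{-1/k}
$$

holds for all $t\in(0,1/k)$. By $(*)$, the same alternative and the same $k$ work on a ball.

In the second and third cases, integrate $h$ along a segment of length $\ell>0$ in that ball, parallel to the $j$th axis. For a suitable ordering $r',r''$ of its endpoints, we obtain

$$
\varphi(r'',t)/\varphi(r',t)\ge\exp(\ell\,t^{-1/k})\qquad\text{for }t\in(0,1/k).
$$

This is impossible, because a semialgebraic function of $t$ grows at most like a power of $1/t$. Hence the first alternative holds. $\square$
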